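\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{hyperref,cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}

\title{A sampling proof of the parity lower bound \\ for one-layer transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This note gives a short, self-contained proof of Hsu's lower bound $hp \geq n/4$ for self-attention layers with $h$ heads and degree-$p$ rational post-processing that sign-represent $n$-bit parity.
  The proof samples $2p$ positions from each head and flips a bit that was not sampled.
  It yields $n \leq 2hp+1$, which is best possible for all $h,p \geq 1$.
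\end{abstract}

\section{Introduction}

\citet[Theorem~1]{hsu} proved that $hp \geq n/4$ whenever a self-attention layer with $h$ heads, followed by a rational function of degree $p$, sign-represents the parity of $n$ bits.
The proof builds on an idea of \citet{ksw} and has four steps: write each head as a ratio of quadratics in the input bits, bring the heads to a common denominator, homogenize the post-processing function while tracking degrees, and invoke a degree lower bound of \citet{paturisaks}.
Sharp bounds were later found for layers with a fixed query token and polynomial~\citep{hsuxu} or linear~\citep{rst,vdrs} post-processing.
These proofs also pass from the heads to a polynomial in the input bits.
They end with the threshold degree bound of \citet{minskypapert} or, in the work of \citeauthor{rst}, with a term-by-term evaluation of an alternating sum.

This note replaces those steps with one random experiment.
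The output of a head is the expected value vector at a random position, so a polynomial of degree $2p$ in the sum of the heads can be estimated without bias from $2hp$ sampled positions.
The key is to draw the input \emph{together with} the positions, in proportion to the unnormalized attention weights.
Any unsampled bit other than the query bit is then a fair coin, and it makes the estimate independent of the parity.
We form no polynomial in the input bits, clear no softmax denominators, and use no external theorem.
The whole proof is in \Cref{sec:lb}.
A separate construction in \Cref{sec:ub} shows that the resulting bound is exact.

\section{Definitions}

The model is that of \citet{hsu}.
Throughout, $n \geq 1$ and $[n] = \{1,\dotsc,n\}$.

\begin{definition} \label{def:layer}
  A \emph{self-attention layer with $h$ heads} is a map $Y \colon \{0,1\}^n \to \R^d$ given by
  \begin{equation*}
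    Y(x) = \sum_{j=1}^h A_j(x),
    \qquad
    A_j(x) = \frac{\sum_{i=1}^n w_j(x,i) \, v_j(x,i)}{\sum_{i=1}^n w_j(x,i)} ,
  \end{equation*}
  with \emph{weights} $w_j(x,i) = \exp \langle \mathsf{Q}_j(x_n), \mathsf{K}_{j,i}(x_i) \rangle$ and \emph{values} $v_j(x,i) = \mathsf{V}_{j,i}(x_i)$.
  Here $\mathsf{Q}_j$ and $\mathsf{K}_{j,i}$ are any maps from $\{0,1\}$ to an inner product space, and $\mathsf{V}_{j,i}$ is any map from $\{0,1\}$ to $\R^d$.
\end{definition}

The lower bound needs only that the weights are positive, and that $w_j(x,i)$ and $v_j(x,i)$ depend on no bits of $x$ other than $x_i$ and $x_n$.

\begin{definition}
  \emph{Post-processing $Y$ by a rational function of degree at most $p$} gives the function $T(x) = P(Y(x))/Q(Y(x))$, where $P$ and $Q$ are real $d$-variate polynomials of total degree at most $p$, and $Q(Y(x)) \neq 0$ for all $x \in \{0,1\}^n$.
\end{definition}

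\begin{definition}
  An input $x$ is \emph{odd} or \emph{even} according to its number of ones.
  We say that $T$ \emph{sign-represents parity} if $T(x) > 0$ for all odd $x$ and $T(x) \leq 0$ for all even $x$.
\end{definition}

\section{Lower bound}
\label{sec:lb}

\begin{theorem} \label{thm:lb}
  Suppose a self-attention layer with $h$ heads, of any dimension $d$, sign-represents $n$-bit parity after post-processing by a rational function of degree at most $p$.
  Then
  \begin{equation*}
    n \leq 2hp+1 .
  \end{equation*}
  In particular, $hp \geq n/3 \geq n/4$.
\end{theorem}

The proof combines three familiar ideas: attention is an expectation~\citep{bcb}; independent samples give unbiased estimates of polynomials in their mean~\citep{halmos}; and an unread bit hides the parity.
The last is folklore, and it also underlies the cancellation used by \citet{rst}.
The following lemma ties them together.

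\begin{lemma} \label{lem:sample}
  Let $Y$ be a self-attention layer with $h$ heads, and let $q$ be a positive integer with $hq < n-1$.
  There are a random input $X \in \{0,1\}^n$ and random vectors $Z_1,\dotsc,Z_q \in \R^d$, on a finite probability space, such that:
  \begin{enumerate}
    \item[(a)] given $X$, the vectors $Z_1,\dotsc,Z_q$ are independent, each with mean $Y(X)$;
    \item[(b)] the parity of $X$ is a fair coin independent of $Z = (Z_1,\dotsc,Z_q)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Draw an input $X \in \{0,1\}^n$ and an array of positions $I \in [n]^{h \times q}$ jointly, with probability proportional to
  \begin{equation} \label{eq:joint}
    \prod_{j=1}^h \prod_{t=1}^q w_j(X, I_{j,t}) ,
  \end{equation}
  and let $Z_t = \sum_{j=1}^h v_j(X, I_{j,t})$.

  (a) Condition on $X$.
  Since \eqref{eq:joint} is a product, the entries of $I$ are independent, and $I_{j,t} = i$ with probability proportional to $w_j(X,i)$.
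  So $v_j(X,I_{j,t})$ has mean $A_j(X)$, and $Z_t$ has mean $Y(X)$.
  The $Z_t$ are independent because they use different columns of $I$.

  (b) Condition on $I$.
  It has only $hq < n-1$ entries, so it misses some position $m < n$.
  Flipping $X_m$ exchanges odd and even inputs, and changes neither \eqref{eq:joint} nor $Z$.
  Averaging over $I$ gives $\Pr(Z = z,\ X \text{ odd}) = \Pr(Z = z,\ X \text{ even})$ for every $z$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lb}]
  The function $T = P(Y)/Q(Y)$ is not constant, so $hp \geq 1$ and $2hp+1 \leq 3hp$.
  It remains to rule out $n > 2hp+1$.
  In that case, apply \Cref{lem:sample} with $q = 2p$.
  Define a random variable $W$ by replacing each monomial $y_{k_1} \dotsm y_{k_r}$ of the polynomial $P(y)Q(y)$ with $(Z_1)_{k_1} \dotsm (Z_r)_{k_r}$, which is possible because $r \leq 2p$.
  By (a),
  \begin{equation*}
    \E[W \mid X] = P(Y(X)) \, Q(Y(X)) = Q(Y(X))^2 \, T(X) .
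  \end{equation*}
  Hence $\E[W \mid X \text{ odd}] > 0 \geq \E[W \mid X \text{ even}]$.
  But $W$ is a function of $Z$, so these two expectations are equal by (b), a contradiction.
\end{proof}

\begin{remark}
  Summing \eqref{eq:joint} over $I$ shows that $\Pr(X = x)$ is proportional to $\prod_j \bigl( \sum_i w_j(x,i) \bigr)^{q}$.
  This is the factor by which the algebraic proofs multiply; here it is a marginal probability that never has to be computed.
  The bound $n \leq 2hp+1$ can also be extracted from the argument of \citet{hsu} by first fixing $x_n$.
  Replacing $P/Q$ with $PQ$ is a standard step~\citep{brs}, which appears in Hsu's Remark~1 as well.
\end{remark}

\begin{remark}
  The extension to ReLU networks in \citet[Theorem~2]{hsu} uses only the inequality $hp \geq n/4$ and an approximation theorem of \citet{telgarsky}.
  That deduction applies unchanged to \Cref{thm:lb}.
\end{remark}

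\section{Matching upper bound}
\label{sec:ub}

This section is not needed for \Cref{thm:lb}; it shows that the sampling argument loses nothing.
We adapt the constructions of \citet{hsuxu}, \citet{rst}, and \citet{vdrs}, which use partial fractions and factorization in the Hamming weight.
The two additions are that half of the sign changes come from the denominator of the post-processing function, and that the query bit reverses the sign.

\begin{theorem} \label{thm:ub}
  Let $h,p \geq 1$ and $n \leq 2hp+1$.
  Some self-attention layer with $h$ heads and $d = 2p$ sign-represents $n$-bit parity after post-processing by a rational function of degree at most $p$.
\end{theorem}

\begin{proof}
  Write $s = x_1 + \dotsb + x_{n-1}$ and $\sigma = (-1)^{x_n}$, and let $e_1$ be the first coordinate vector of $\R^{2p}$.
  For $j \in [h]$ and $i < n$, set
  \begin{equation*}
    w_j(x,i) = 2 + \sigma x_i,
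    \qquad
    w_j(x,n) = j+2,
    \qquad
    \mathsf{V}_{j,i}(x_i) = \frac{1-x_i}{2h} \, e_1 .
  \end{equation*}
  These weights are realized by the queries $\mathsf{Q}_j(0) = (1,0)$ and $\mathsf{Q}_j(1) = (0,1)$, with keys that list the logarithms of the two required weights.
  With $c_j = \sigma(2n+j)$, we get
  \begin{equation*}
    A_j(x)
    = \frac{(n-1-s) \, e_1/h + (j+2) \mathsf{V}_{j,n}(x_n)}{\sigma (s + c_j)}
    = -\frac{\sigma e_1}{h} + \frac{r_j}{s+c_j} ,
  \end{equation*}
  where $r_j = \sigma \bigl( (n-1+c_j) \, e_1/h + (j+2) \mathsf{V}_{j,n}(x_n) \bigr)$.
  Thus $Y(x) = -\sigma e_1 + \sum_j r_j/(s+c_j)$.
  For each value of $x_n$, the choice of $\mathsf{V}_{j,n}(x_n)$ lets us make $r_j$ any vector in $\R^{2p}$.

  Split $\prod_{t=1}^{2hp} (s-t+\frac12)$ into monic factors $g_1(s),\dotsc,g_{2p}(s)$ of degree $h$, and let $R(s) = \prod_{j=1}^h (s+c_j)$.
  The roots of $R$ are distinct and lie outside $[0,n-1]$.
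  By partial fractions, each $g_k/R - 1$ is a linear combination of the functions $1/(s+c_j)$.
  So we can choose the $r_j$ to make
  \begin{equation*}
    Y(x)_1 = -\sigma \, \frac{g_1(s)}{R(s)},
    \qquad
    1 + Y(x)_k = \frac{g_k(s)}{R(s)} \quad (2 \leq k \leq 2p) .
  \end{equation*}
  Take $P(y) = y_1 \prod_{k=2}^{p} (1+y_k)$ and $Q(y) = \prod_{k=p+1}^{2p} (1+y_k)$.
  No $g_k$ has an integer root, so $Q(Y(x)) \neq 0$ and
  \begin{equation*}
    T(x) = -\sigma \, \frac{g_1(s) \dotsm g_p(s)}{g_{p+1}(s) \dotsm g_{2p}(s)} .
  \end{equation*}
  Since $0 \leq s \leq 2hp$, exactly $2hp-s$ of the factors $s-t+\frac12$ are negative.
  Therefore $T(x)$ has sign $-(-1)^{x_n+s}$, which is positive exactly when $x$ is odd.
\end{proof}

\section*{AI usage}

The proofs and text of this note were produced by Claude, an AI model.

\end{document}
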